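# Uniqueness, Stability, and Robustness of Predictive Coding among Local Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) learns by choosing hidden activities and then applying a local delta rule. Its stability is usually explained by its free energy. We ask the converse: which ways of choosing the hidden activities admit such an explanation? For tanh networks of any depth whose non-input layers have at least two units, we prove that only PC does. Suppose a smooth choice of activities decreases some nondegenerate loss on every dataset. Then, near the exact fits, it equals the PC equilibrium for constant diagonal precisions, and the loss equals the free energy. In particular, no fixed number of inference steps from the forward pass admits such a loss. For networks with many inputs, we obtain the same characterization to first order from robust stability alone, with no loss assumed. We deduce that, at almost every weight vector of such a network, Gauss–Newton target propagation is unstable on some dataset that the network fits exactly.

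## 1 Introduction

Many alternatives to backpropagation (BP) split learning into two stages. The network first decides what its hidden activities should be, and each layer then moves its prediction towards them. Predictive coding [2, 3, 4] makes this decision by minimizing a free energy. Controllers, approximate inverses and truncated relaxations make it in other ways.

Mali, Salvatori and Ororbia [1] treat the free energy as a Lyapunov function. They argue that PC is stable, that it resembles a quasi-Newton method, and that it is more stable than target propagation (TP). Other analyses also start from the energy and derive properties of learning [5, 7, 8], including failures of convergence [9]. Closest to our work is the least-control principle [6], which gives a *sufficient* condition on feedback for a local update to follow the gradient of a given energy. In the converse direction, any flow with a strict Lyapunov function is a gradient flow for some metric, away from its equilibria [10, 11]. That metric may depend on the dataset, so this places no restriction on the hidden activities.

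It therefore seems to be unknown whether the stability argument of [1] is special to PC, or whether other rules have Lyapunov functions of their own. We show that it is special. Our contributions are the following.

- **Uniqueness of the rule and its energy.** Descent of an unspecified loss determines both the hidden activities and the loss, up to one constant per neuron. The conclusion is an identity at nonzero error, and no gradient structure is assumed.
- **Rigidity from stability alone.** With enough inputs, a nondegenerate Hebbian rule that is stable on every dataset it fits must use backpropagated errors, up to one matrix per layer and a reweighting of the output error. Thus a form of the column-space condition of [6] is *necessary*.
- **Comparison with TP.** Gauss–Newton targets were introduced in [12], where it was observed that they need not lead to a minimum of the loss; see also [13]. We prove that they can be repelled by a nondegenerate minimum with zero loss, at almost every weight vector.

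The main results are proved in the appendix.

## 2 Background and Motivation

We use the network of [1], with biases and $f=\tanh$. It has $L\ge2$ layers, $n_0\ge1$ inputs, and widths $n_1,\dots,n_L\ge2$. Write $p=n_L$, $\theta_l=[W_l,b_l]$, $\theta=(\theta_l)_l\in\mathbb R^P$ and $\bar x=(x,1)$. A sample $(d,y)$ clamps $x_0=d$ and $x_L=y$. Given hidden activities $x=(x_1,\dots,x_{L-1})$, set
$$z_l=\theta_l\bar x_{l-1},\qquad \epsilon_l=x_l-f(z_l),\qquad \delta_l=f'(z_l)\odot\epsilon_l .$$
The delta rule is the weight update
$$u=(\delta_l\bar x_{l-1}^\top)_{l=1}^L. \tag{1}$$

The forward pass is $h_0=d$, $h_l=f(\theta_l\bar h_{l-1})$, and the output error is $r=y-h_L$. Put
$$D_l=\operatorname{diag}(1-h_l^2),\qquad G_L=I,\qquad G_l=G_{l+1}D_{l+1}W_{l+1},\qquad J_l=G_lD_l .$$
The transpose of $\partial_\theta h_L$ is the map $V(d):\rho\mapsto(J_l^\top\rho\,\bar h_{l-1}^\top)_l$.

For positive diagonal *precisions* $\Pi_l=Q_l^{-1}$, the free energy is $F_\Pi=\frac12\sum_l\epsilon_l^\top\Pi_l\epsilon_l$. When $r=0$, it has a nondegenerate minimum at $x=h$. For small $r$ it therefore has a unique critical point $x^\Pi$ near $h$. This point depends analytically on $(\theta,d,y)$, and inference from the forward pass converges to it. To first order, any activities within $O(|r|)$ of $h$ satisfy $\sum_lG_l\epsilon_l=r$. Minimizing $F_\Pi$ under this constraint gives
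$$\epsilon_l=Q_lG_l^\top\Big(\sum_mG_mQ_mG_m^\top\Big)^{-1}r+O(|r|^2). \tag{2}$$

Call $\theta$ *generic* if the rows of each $W_l$ are linearly independent over $\mathbb Q$ and all minors of each $W_l$ are nonzero. Almost every $\theta$ is generic.

### 2.1 Dynamical Systems Background

A dataset is a finite list of samples with weights $t_i>0$. Learning is the flow $\dot\theta=\sum_it_i\,u(\theta,d_i,y_i)$.

Fix a nonempty connected open set $\Theta$ of weights and a nonempty open set $X$ of inputs. Let $Z=\{(\theta,d,h_L(\theta,d)):\theta\in\Theta,\ d\in X\}$ be the set of exact fits. Let $\mathcal O\subset\Theta\times X\times\mathbb R^p$ be any open neighborhood of $Z$. "Smooth" means $C^\infty$.

**Definition 2.1.** A *target rule* is an arbitrary smooth choice $x(\theta,d,y)$ of hidden activities on $\mathcal O$, followed by the update (1).

The next definition isolates the property of the free energy used in [1].

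**Definition 2.2.** A *Lyapunov loss* is a smooth function $\ell\ge0$ on $\mathcal O$ such that:

1. on $Z$, we have $\ell=0$ and $\partial_y^2\ell\succ0$;
2. for every $\theta$ and every dataset with all $(\theta,d_i,y_i)\in\mathcal O$, the function $\mathcal L=\sum_it_i\ell(\cdot,d_i,y_i)$ satisfies $\nabla\mathcal L\cdot\dot\theta<0$ unless $\nabla\mathcal L=0$.

### 2.2 Stability without a Loss

We also consider a class of rules that includes BP, PC and TP.

**Definition 2.3.** Fix $\theta$, and suppose $X+\ker W_1=X$. A *Hebbian rule at $\theta$* is a smooth update $u$, defined near the points $(\theta,d,h_L(\theta,d))$ with $d\in X$, that vanishes at all exact fits. At these points its derivative $U(d)=\partial_yu$ must have the form
$$U(d)r=(B_l(d)r\,\bar h_{l-1}^\top)_l,\qquad B_l(d+\xi)=B_l(d)\quad\text{for }\xi\in\ker W_1 .$$
The rule is *nondegenerate* if the matrices $B_1(d)$ have rank $p$, and their ranges span $\mathbb R^{n_1}$ and intersect in $\{0\}$.

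The invariance condition says that feedback sees the input only through the first layer. On a dataset that $\theta$ fits exactly, the linearized flow is
$$\dot w=-Aw,\qquad A=\sum_it_iU(d_i)V(d_i)^\top .$$

**Definition 2.4.** The rule is *stable at $\theta$* if no such $A$ has an eigenvalue with negative real part. It is *robustly stable* if this remains true when each neuron has its own arbitrary positive learning rate.

If a rule is not stable in this sense, then $\theta$ is not Lyapunov stable on some dataset that it fits.

## 3 Theoretical Results

Our main result is a converse to the Lyapunov argument for PC.

**Theorem 3.1 (Uniqueness of predictive coding).** *Suppose a target rule has a Lyapunov loss $\ell$. Then there are positive diagonal matrices $\Pi_l$, independent of the weights and the sample, such that*
$$x=x^\Pi\qquad\text{and}\qquad \ell=F_\Pi(x^\Pi)$$
*on a neighborhood of $Z$. If the rule is analytic and $\mathcal O$ is connected, then $\partial_xF_\Pi=0$ at the chosen activities throughout $\mathcal O$. Conversely, near $Z$, $F_\Pi(x^\Pi)$ is a Lyapunov loss for $x^\Pi$.*

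The hypotheses mention neither an energy nor a probabilistic model. They nevertheless force the quadratic residual energy of the hidden layers, and they force inference to reach its equilibrium.

**Corollary 3.2.** *Start inference at the forward pass and take any fixed finite number of gradient steps on a free energy $F_\Pi$, with fixed step sizes. The resulting target rule has no Lyapunov loss, however small $\Theta$, $X$ and $\mathcal O$ are.*

Two familiar schemes fall outside this corollary. Warm-started inference stores activities and decreases a joint function of weights and activities [15]. The scheme of [14] reproduces BP by updating different layers at different inference times. Neither is a target rule.

**Example (one output).** Theorem 3.1 fails for $p=1$. Take $L=2$ and restrict $w=W_2^\top$ to have positive entries. Let $\Sigma\succ0$ have positive entries, and choose $x$ by minimizing $\frac12\epsilon_1^\top\Sigma^{-1}\epsilon_1+\frac12\epsilon_2^2$. Then $\epsilon_1=\Sigma w\,\delta_2$, which no constant diagonal precisions reproduce. Yet (1) is the negative gradient of the minimum value, with row $j$ of the first layer multiplied by $(\Sigma w)_j/w_j>0$. So that value is a Lyapunov loss.

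### 3.1 Robustness Analysis

A rule might be stable without having a Lyapunov loss. We now show how restrictive stability itself is. For the rest of Section 3, assume
$$\theta\text{ is generic},\qquad n_0\ge2n_1,\qquad n_1\ge p+2,\qquad n_l\ge p\ \text{ for all }l. \tag{3}$$
The fully connected MNIST architecture of [1] has such widths.

**Theorem 3.3.** *If a nondegenerate Hebbian rule is stable at $\theta$, then on a dense open subset of $X$,*
$$B_l(d)=Q_lJ_l(d)^\top M(d)\qquad(1\le l\le L).$$
*Here the $Q_l$ do not depend on $d$, and $M(d)$ is invertible with $M+M^\top\succeq0$. If the rule is robustly stable, every $Q_l$ is diagonal.*

Thus a stable rule may reweight the error of each sample, but it must use the same reweighting in every layer.

### Predictive Coding as the Only Robust Quasi-Newton Rule

The identity $\sum_lG_l\epsilon_l=r$ says that the layer errors solve the Newton equation for the output. This equation has many solutions, and robust stability selects those of PC.

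**Theorem 3.4.** *Suppose a target rule is a nondegenerate Hebbian rule at $\theta$. It is robustly stable if and only if (2) holds on a dense open subset of $X$ for some nonnegative diagonal matrices $Q_l$.*

A zero entry of $Q_l$ corresponds to a neuron with infinite precision.

Gauss–Newton TP [12] instead solves the Newton equation separately in each layer. With rates $\eta_l>0$ and dampings $\mu_l\ge0$, its feedback is
$$B_l=\eta_lJ_l^\top(G_lG_l^\top+\mu_lI)^{-1}. \tag{4}$$

**Theorem 3.5.** *For every $\theta$ satisfying (3), and all rates and dampings, there is a finite dataset fitted exactly by $\theta$ on which $\theta$ is exponentially stable for BP and PC, and linearly unstable for (4).*

This sharpens the comparison between PC and TP proposed in [1]. Even with ideal Gauss–Newton feedback, TP can leave a minimum that attracts both PC and BP.

## 4 Conclusion

Once synapses follow the delta rule, requiring descent on every dataset determines the inference procedure: it must be predictive coding. With enough inputs, robust stability gives the same conclusion to first order.

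The results are for tanh networks, and the datasets in Theorem 3.5 come from an existence argument, so they need not be typical. Theorem 3.1 concerns Lyapunov functions that are sums over samples. Whether its exact conclusion holds for arbitrary dataset-dependent Lyapunov functions remains open.

# Appendix

## A Independence of the Activities

In this section $\theta$ is generic. An *activity* is a coordinate of $h_0,\dots,h_L$, viewed as a function of $d$.

We use the following case of Ax's theorem [16, Theorem 3]. If real-analytic functions $y_1,\dots,y_\nu$ on $\mathbb R^n$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(y_1,\dots,y_\nu,e^{y_1},\dots,e^{y_\nu})$ has transcendence degree over $\mathbb R$ at least $\nu$ plus the generic rank of the Jacobian of $y$.

**Lemma A.1.** *The activities are algebraically independent over $\mathbb R$.*

*Proof.* Suppose this holds for $h_0,\dots,h_{l-1}$. If $\sum_{m\le l}q_m^\top W_mh_{m-1}$ is constant with $q_m$ rational, then each $q_m^\top W_m=0$, so each $q_m=0$. Ax's theorem therefore applies to twice the $\nu=n_1+\dots+n_l$ pre-activations of the first $l$ layers.

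Let $k=\operatorname{rank}W_1$. Their Jacobian has rank at least $k$. Since $e^{2z}=(1+\tanh z)/(1-\tanh z)$, the resulting field lies in the field generated by $h_1,\dots,h_l$ and $k$ independent coordinates of $W_1d$. These $\nu+k$ generators are thus algebraically independent. They are constant along $\ker W_1$, so adjoining the coordinates along $\ker W_1$ preserves independence. ∎

Hence a polynomial identity in the activities that holds on an open set of inputs holds formally. We may substitute any complex values for the activities, and so any diagonal matrices for the $D_l$.

For $\rho\in\mathbb R^p$, write $\lambda_l=J_l^\top\rho$. Then $\lambda_L=D_L\rho$ and $\lambda_l=D_lW_{l+1}^\top\lambda_{l+1}$.

**Lemma A.2.** *Let $(d,\rho)$ range over a nonempty open set.*

*(a) If $P_0(\lambda)+\sum_w wP_w(\lambda)=0$, where $w$ runs over the activities and the $P$'s are polynomials, then all the $P$'s are zero.*

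*(b) The vectors $V(d)\rho$ span $\mathbb R^P$.*

*(c) If $T$ is linear and every $TV(d)\rho$ has the form $(a_l\bar h_{l-1}^\top)_l$, then $T(E)=(Q_lE_l)_l$ for some matrices $Q_l$.*

*Proof.* (a) The entries of $\lambda$ are even in every activity, so the terms vanish separately. The recursion can be solved for $\rho$ and the $D_l$ whenever no entry of any $W_{l+1}^\top\lambda_{l+1}$ is zero. This is a dense set of values of $\lambda$, so each polynomial is zero.

(b) The coordinates of $V(d)\rho$ are the functions $\lambda_{l,j}\bar h_{l-1,k}$, which are linearly independent by (a).

(c) Let $\mathcal V$ be the span of these functions. Every monomial of an element of $\mathcal V$ is odd in at most one activity and has degree at most one in $d$. An entry $a$ of $a_l$ lies in $\mathcal V$, by the bias column. So does $aw$, for each activity $w$ of layer $l-1$.

Suppose $a$ has a monomial odd in an activity $w'$. Choosing $w\ne w'$ gives a monomial odd in two activities, a contradiction. If no such choice exists, then $l=1$ and $w=w'=d$, and we get degree two in $d$, again a contradiction.

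So $a$ is even in every activity. Then $aw$ is odd in $w$, and must be a combination of the $\lambda_{l,j}w$. Thus $a_l=Q_l\lambda_l$, and (b) finishes the proof. ∎

**Lemma A.3.** *Assume (3).*

*(a) For each subspace $Y\subset\mathbb R^{n_1}$, we have $\dim J_1Y=\min(\dim Y,p)$ on a dense open set of inputs.*

*(b) Let $S$ be a set of more than $p$ coordinates, and let $K:\mathbb R^S\to\mathbb R^{n_1}$ be linear. If $K(\ker J_1\cap\mathbb R^S)\subset\ker J_1$ on a nonempty open set of inputs, then $K$ is a multiple of the inclusion.*

*Proof.* Every $p\times p$ minor of $G_1$ is a nonzero polynomial. To see this, take $D_2,\dots,D_L$ to be projections onto the first $p$ coordinates. We may therefore substitute $J_1=GD$, where $G$ is fixed with all $p\times p$ minors nonzero and $D$ is any diagonal matrix.

(a) We may assume $\dim Y\le p$. Choose $\dim Y$ coordinates onto which $Y$ projects bijectively, and let $D$ be that projection. Then $GD$ is injective on $Y$, so a suitable minor is a nonzero polynomial.

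(b) The hypothesis implies that $\gamma\mapsto(J_1\gamma,J_1K\gamma)$ has rank at most $p$ on $\mathbb R^S$. This is a polynomial condition. Hence, for every invertible $D$ and every $\gamma\in\mathbb R^S$, $GD\gamma=0$ implies $GDK\gamma=0$.

Any $p+1$ columns of $G$ satisfy a relation that is unique up to scale and has no zero coefficient. So vectors with support exactly $S$ are dense in $\ker G\cap\mathbb R^S$.

Fix $\gamma$ with support $S$. For $w\in\ker G$ with support $S$, choose $D$ with $D\gamma=w$. Varying the entries of $D$ outside $S$ shows that $K\gamma\in\mathbb R^S$, say $K\gamma=\kappa\odot\gamma$. Then $G(\kappa\odot w)=0$, and by density this holds for all $w\in\ker G\cap\mathbb R^S$. Taking $w$ supported on any $p+1$ coordinates shows that $\kappa$ is constant on $S$. So $K\gamma$ is parallel to $\gamma$ for a dense set of $\gamma$, and $K$ is scalar. ∎

## B Theorems on the Uniqueness of PC

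### B.1 Proof of Theorem 3.1

For the converse, take $\ell=F_\Pi(x^\Pi)$. Since $\partial_xF_\Pi=0$, we have $u_l=-Q_l\nabla_{\theta_l}\ell$, which gives descent. By (2), $\partial_y^2\ell=(\sum_lG_lQ_lG_l^\top)^{-1}\succ0$ on $Z$.

Now suppose a target rule has a Lyapunov loss $\ell$. Put $g=-\nabla_\theta\ell$, and put $M=\partial_y^2\ell$ on $Z$. Let $\Theta'\subset\Theta$ be the open set on which the ranges of $V(d)$, $d\in X$, span $\mathbb R^P$. By Lemma A.2(b), it contains every generic point of $\Theta$.

**Step 1: The update is a linear image of the gradient.** Fix $\theta\in\Theta'$. All first derivatives of $\ell$ vanish on $Z$. Differentiating $\partial_y\ell(\theta,d,h_L(\theta,d))=0$ in $\theta$ gives $\partial_yg=VM$ on $Z$. Small errors of both signs then show that the convex cone generated by the values of $g$ is dense. It is therefore all of $\mathbb R^P$.

Let $\mathcal C$ be the closed convex cone generated by the pairs $(g,u)$ of all samples. Descent gives $g\cdot u\ge0$ on $\mathcal C$. If $u_0$ is the update at an exact fit, then $(0,u_0)\in\mathcal C$. Adding large multiples of this pair gives $g\cdot u_0\ge0$ for every $g\in\mathbb R^P$, so $u_0=0$. Its bias columns give $\epsilon_l=0$, that is, $x=h$ at exact fits.

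Put $U=\partial_yu$ on $Z$. Small errors of both signs show that $\mathcal C$ contains the span of the pairs $(VMr,Ur)$. This span contains the graph of a linear map $T$ on $\mathbb R^P$.

We now use Minty's maximality argument [17]. Given $(g,u)\in\mathcal C$, add the point of the graph above $\kappa v-g$. This gives
$$\kappa\,v\cdot(u-Tg)+\kappa^2\,v\cdot Tv\ge0\qquad\text{for all }\kappa\in\mathbb R,\ v\in\mathbb R^P.$$
Hence $u=Tg$ for every sample. Strict descent gives $v\cdot Tv>0$ for $v\ne0$. The identity $TVM=U$ shows that $T$ is smooth on $\Theta'$.

**Step 2: The linear map acts layer by layer.** Since $\delta_l=0$ on $Z$, block $l$ of $Ur$ is $(\partial_y\delta_l\,r)\bar h_{l-1}^\top$. Lemma A.2(c) gives $T(E)=(Q_l(\theta)E_l)_l$ at generic points, and hence on $\Theta'$ by continuity. Each $Q_l$ is invertible, so
$$g=(a_l\bar x_{l-1}^\top)_l,\qquad Q_la_l=\delta_l. \tag{5}$$

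**Step 3: Symmetry of the Hessian.** We derive the classical compatibility condition for the first-order system (5). Write $\partial_E$ for the derivative in a weight direction $E=([E_l^W,E_l^b])_l$, with the sample fixed. The expression
$$E'\cdot\partial_Eg=\sum_l\Big[\partial_Ea_l\cdot E'_l\bar x_{l-1}+\partial_Ex_{l-1}\cdot(E_l'^W)^\top a_l\Big] \tag{6}$$
is symmetric in $E,E'$.

Let $S_l=\partial\delta_l/\partial x_l$ and $H_l=\partial\delta_l/\partial z_l$. These are diagonal, and on $Z$ they equal $D_l$ and $-D_l^2$. Differentiating (5) gives
$$(\partial_EQ_l)a_l+Q_l\partial_Ea_l=H_l(E_l\bar x_{l-1}+W_l\partial_Ex_{l-1})+S_l\partial_Ex_l, \tag{7}$$
where $\partial_Ex_0=0$ and $\partial_Ex_L=0$.

For $v=(v_l)_l$ with $v_l\in\mathbb R^{n_l}$, call $(v,E)$ *matched* if
$$E_l\bar x_{l-1}=Q_l^\top v_l\quad(l\ge1),\qquad (E_l^W)^\top a_l=-S_{l-1}v_{l-1}-W_l^\top H_lv_l\quad(l\ge2).$$
For two matched pairs, substituting (7) into (6) cancels all derivatives of $x$ and $a$. What remains is
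$$E'\cdot\partial_Eg=\sum_lv_l'\cdot\big[H_lQ_l^\top v_l-(\partial_EQ_l)a_l\big].$$

Choose $(d,\rho)$ with every $\lambda_l\ne0$, and take $y=h_L+\tau M^{-1}\rho$. The bias columns of $g$ give $a_l=\tau\lambda_l+o(\tau)$. Replace $E$ by $E/\tau$ and let $\tau\to0$. The matching equations become
$$E_l\bar h_{l-1}=0\quad(l\ge1),\qquad (E_l^W)^\top\lambda_l=\beta_{l-1}(v):=-D_{l-1}v_{l-1}+W_l^\top D_l^2v_l\quad(l\ge2). \tag{8}$$
Their left sides form a surjective linear function of $E$: choose $E_l^W$ first and then $E_l^b$. So (8) is solvable for every $v$, and each solution is a limit of solutions with $\tau\ne0$. It follows that
$$\sum_lv_l'\cdot\big[D_l^2Q_l^\top v_l+(\partial_EQ_l)\lambda_l\big] \tag{9}$$
is symmetric in any two solutions $(v,E)$, $(v',E')$ of (8).

**Step 4: The matrices $Q_l$ are constant and diagonal.** Let $\theta$ be generic, so the admissible $(d,\rho)$ form a dense open set. Taking $v=0$ in (9) shows that $(\partial_EQ_l)\lambda_l=0$ whenever $(0,E)$ solves (8).

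One such $E$ has the single nonzero block
$$E_m=(\lambda_{m,j}e_i-\lambda_{m,i}e_j)\,(e_k^\top,\,-h_{m-1,k}),\qquad i\ne j.$$
By Lemma A.2(a), the contributions of column $k$ and of the bias column vanish separately. Fix any column $k$ of $\theta_m$, including the bias column, and let $Y_i=\partial Q_l/\partial(\theta_m)_{ik}$. Then
$$\lambda_{m,j}Y_i\lambda_l=\lambda_{m,i}Y_j\lambda_l$$
as polynomials in $\lambda$. So $\lambda_{m,i}$ divides $Y_i\lambda_l$. If $m\ne l$, this forces $Y_i=0$. If $m=l$, it forces $Y_i=c\,e_i^\top$ with $c$ independent of $i$. Therefore
$$\partial_EQ_l=C_lE_l^\top\qquad\text{for some matrix }C_l=[C_l^W,C_l^b].$$
In the first layer, $E_1=e_i(e_k^\top,-d_k)$ also solves (8) with $v=0$. This gives $C_1=0$.

For $l\ge2$, any solution of (8) now satisfies
$$(\partial_EQ_l)\lambda_l=(C_l^W-C_l^bh_{l-1}^\top)\,\beta_{l-1}(v).$$
Take $v$ supported in layer $l-1$ and $v'$ supported in layer $l$. Then (9) equals $-v_l'\cdot(C_l^W-C_l^bh_{l-1}^\top)D_{l-1}v_{l-1}$. With the pairs exchanged it is zero, because $\beta_{l-2}(v')=0$ if $l>2$, and $C_1=0$ if $l=2$. By Lemma A.1, $C_l=0$.

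Symmetry of (9) now says that $D_l^2Q_l^\top$ is symmetric. The diagonal entries of $D_l^2$ are linearly independent functions of $d$, so $Q_l$ is diagonal. It is positive by Step 1. By continuity, $Q_l$ is diagonal and locally constant on $\Theta'$.

It remains to compare the components of $\Theta'$. On $Z$ we have $\partial_y\delta_l\,M^{-1}=Q_lJ_l^\top$. Fixing an input, each diagonal entry $q$ of $Q_l$ thus satisfies $\varphi=q\alpha$ on $\Theta'$, with $\varphi$ smooth on $\Theta$ and $\alpha\not\equiv0$ analytic. Near any point of $\Theta$, some derivative $\partial^\sigma\alpha$ is nonzero, and $q=\partial^\sigma\varphi/\partial^\sigma\alpha$ on $\Theta'$. This quotient is smooth and has zero gradient on a dense set, so it is locally constant. Since $\Theta$ is connected, $q$ is a single constant.

**Step 5: The activities are the PC equilibrium.** Put $\Pi_l=Q_l^{-1}$. By continuity, $x=h$ on all of $Z$, and (5) gives $\nabla_\theta\ell=\partial_\theta F_\Pi$ on all of $\mathcal O$. Let $\chi=F_\Pi(x(\theta,d,y))-\ell$. Then $\chi=0$ on $Z$, and
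$$\partial_E\chi=\partial_xF_\Pi\cdot\partial_Ex. \tag{10}$$

Near a point of $Z$, we may use $(W,x,r,d,y)$ as coordinates in place of $(W,b,d,y)$. The dimensions agree, so it suffices to show that a bias variation with $\dot x=0$ and $\dot r=0$ is zero. Since $\dot r=0$, the variation is tangent to $Z$, where $x=h$. Hence $\dot h_l=0$ for all $l$, which gives $D_l\dot b_l=0$.

In these coordinates, (10) gives $\partial\chi/\partial r=0$ and $\partial\chi/\partial x=\partial_xF_\Pi$. Since $\chi=0$ at $r=0$, it vanishes on a coordinate box. On that box $\ell=F_\Pi$ and $\partial_xF_\Pi=0$. Local uniqueness of the critical point gives $x=x^\Pi$. The statement for analytic rules follows from the identity theorem. ∎

### B.2 Proof of Corollary 3.2

Fix a generic $\theta\in\Theta$. At an exact fit, each linearized inference step has coefficients polynomial in the activities. Hence $\epsilon_L=Rr+O(|r|^2)$ with $R$ a polynomial matrix.

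If a Lyapunov loss existed, Theorem 3.1 and (2) would give positive diagonal $Q_l$ with
$$\det R\cdot\det\Big(\sum_lG_lQ_lG_l^\top\Big)=\det Q_L .$$
By Lemma A.1 this is a formal identity, so the second factor is a constant polynomial. It equals $\det Q_L$ when $D_L=0$. At actual inputs it is strictly larger, since $G_{L-1}\ne0$. This is a contradiction. ∎

## C Theorems on Robustness and Quasi-Newton Updates

### C.1 Proof of Theorem 3.3

Let $\Omega\subset X$ be the dense open set on which $J_1$ has rank $p$. Let $\mathcal E$ be the span of the ranges of the $U(d)$.

**Step 1: Separation.** Let $0\ne c\in\mathcal E$. The vectors $Ac+sc$, over all fitted datasets and all $s>0$, form a convex subset of $\mathcal E$. By stability it misses $0$. Separating it from $0$ and letting $s\to0$ gives $0\ne c'\in\mathcal E$ with
$$U(d)^\top c'\cdot V(d)^\top c\ge0\qquad\text{for all }d\in X. \tag{11}$$

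**Step 2: Moving the input along $\ker W_1$.** Let $\Gamma,\Gamma'$ be the first-layer weight blocks of $c,c'$, restricted to $\ker W_1$. Replacing $d$ by $d+\xi$, with $\xi\in\ker W_1$, turns the two factors in (11) into the affine maps
$$\psi(\xi)=U(d)^\top c'+B_1^\top\Gamma'\xi,\qquad \varphi(\xi)=V(d)^\top c+J_1\Gamma\xi .$$
Suppose $J_1\Gamma$ is onto. At a zero of $\varphi$, the product $\psi\cdot\varphi$ is minimal. Its derivative vanishes there, which forces $\psi=0$. Therefore $\psi=N(d)\varphi$ for a matrix $N(d)$, and
$$U^\top c'=NV^\top c,\qquad B_1^\top\Gamma'=NJ_1\Gamma,\qquad N+N^\top\succeq0. \tag{12}$$

The difference $U(d+\xi)r-U(d)r$ is the first-layer matrix $B_1r\,\xi^\top$. By nondegeneracy, $\mathcal E$ thus contains every first-layer weight matrix with rows in $\ker W_1$. Since $\dim\ker W_1\ge n_1$, the vectors $c$ with $\Gamma$ onto $\mathbb R^{n_1}$ are dense in $\mathcal E$.

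For such a $c$, compose (12) with a right inverse of $\Gamma$. This gives a constant matrix $K$ with
$$B_1^\top K=NJ_1\quad\text{on }\Omega. \tag{13}$$
We have $K\ne0$. Otherwise $N=0$ on $\Omega$, and (12) would give $c'\perp\mathcal E$.

**Step 3: $K$ is invertible and unique up to scale.** The matrix $K^\top B_1J_1=J_1^\top N^\top J_1$ has positive semidefinite symmetric part. Its quadratic form vanishes on $\ker K$, so its symmetric part annihilates $\ker K$. Hence
$$B_1J_1\ker K\subset\ker K^\top .$$
Apply Lemma A.3(a) to $\ker K$. If $\dim\ker K\ge p$, the range of $B_1$ lies in the proper subspace $\ker K^\top$. If $0<\dim\ker K<p$, comparing dimensions shows that the range of $B_1$ contains $\ker K^\top$. Either inclusion holds on a dense set, and so on $X$ by continuity. Both contradict nondegeneracy. So $K$ is invertible, and by (13) so is $N$.

If $(K',N')$ also satisfies (13), then $N'J_1=NJ_1K^{-1}K'$. Thus $K^{-1}K'$ preserves $\ker J_1$, and is scalar by Lemma A.3(b). So $N'$ is a constant multiple of $N$.

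**Step 4: Factorization.** Fix one such $N$ and put $M=N^\top$. By Steps 2 and 3, for a spanning set of $c\in\mathcal E$ there is $\Phi c\in\mathcal E$ with $U^\top\Phi c=NV^\top c$ on $\Omega$. An element $c'$ of $\mathcal E$ is determined by the function $U^\top c'$, so $\Phi$ extends to a linear map of $\mathcal E$. It is injective by Lemma A.2(b), and hence invertible.

Let $P_{\mathcal E}$ be the orthogonal projection onto $\mathcal E$, and put $T=(\Phi^{-1}P_{\mathcal E})^\top$. Then
$$U=TVM,\qquad T=P_{\mathcal E}TP_{\mathcal E}. \tag{14}$$
Lemma A.2(c) gives $B_l=Q_lJ_l^\top M$. The matrix $Q_1$ is invertible because the ranges of $B_1$ span $\mathbb R^{n_1}$.

**Step 5: Robust stability.** Stability is preserved under limits of learning rates, so we may freeze any set of neurons.

First freeze everything except the first layer and one neuron $j$ of a layer $l\ge2$. Since $B_1$ is unchanged, Steps 1–4 apply with the same $M$. The weights of frozen neurons are orthogonal to the new $\mathcal E$. By (14), the new $Q_l$ is a multiple of $e_je_j^\top$. So row $j$ of the original $Q_lJ_l^\top$ is a constant multiple of row $j$ of $J_l^\top$. As $j$ is arbitrary, Lemma A.2(a) shows that $Q_l$ is diagonal.

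Next freeze all higher layers and neuron $j$ of the first layer, and put $\mathbb R^S=e_j^\perp$. The new $\mathcal E$ contains a $c$ whose $\Gamma$ has range $\mathbb R^S$, and every element of it has zero row $j$. Apply Steps 1 and 2 on the dense open set where $J_1\mathbb R^S=\mathbb R^p$. They give a nonzero $K:\mathbb R^S\to\mathbb R^S$ with
$$M^\top J_1Q_1^\top K=N'J_1\quad\text{on }\mathbb R^S .$$
By Lemma A.3(b), $Q_1^\top K$ is a nonzero multiple of the inclusion. So $Q_1^\top$ preserves $e_j^\perp$. As $j$ is arbitrary, $Q_1$ is diagonal. ∎

### C.2 Proof of Theorem 3.4

Suppose the rule is robustly stable. To first order, $B_lr=D_l\epsilon_l$, so Theorem 3.3 gives $\epsilon_l=Q_lG_l^\top Mr$ with $Q_l$ diagonal. The identity $\sum_lG_l\epsilon_l=r$ gives $M=(\sum_lG_lQ_lG_l^\top)^{-1}$, which is (2).

This $M$ is symmetric and invertible with $M+M^\top\succeq0$, so $M\succ0$. Freeze all neurons except neuron $j$ of layer $l$, and use one sample with $J_le_j\ne0$. Then $A$ has rank at most one, and its trace is a positive multiple of $(Q_l)_{jj}$. Stability gives $(Q_l)_{jj}\ge0$.

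Conversely, suppose (2) holds with nonnegative diagonal $Q_l$. For any learning rates, $A$ is a nonnegative diagonal matrix times the positive semidefinite matrix $\sum_it_iV(d_i)M(d_i)V(d_i)^\top$. Its eigenvalues are therefore nonnegative. By continuity this extends from the dense set to all inputs in $X$. ∎

### C.3 Proof of Theorem 3.5

Let $X$ be the set of inputs at which $J_1$ has rank $p$. There every $G_l$ has rank $p$, so (4) is defined.

**Step 1: The rule is nondegenerate.** The range of $B_1$ is that of $J_1^\top$. These ranges span $\mathbb R^{n_1}$ by Lemma A.2(a). If $w$ lies in all of them, then $ww^\top$ annihilates every $\ker J_1$. Lemma A.3(b) gives $w=0$.

**Step 2: The rule is not stable.** Suppose it is, and apply Theorem 3.3. The identity for $l=1$ shows that $Q_1^\top$ preserves $\ker J_1$, so $Q_1$ is scalar. Hence $M^{-1}$ is a constant multiple of $G_1G_1^\top+\mu_1I$.

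The identity for $l=L$ shows that $M^{-1}$ is a constant multiple of $D_L^{-1}Q_LD_L$, whose diagonal is constant. So the diagonal entries of $G_1G_1^\top$ are constant polynomials, by Lemma A.1. They vanish when $D_L=0$ and are positive on $X$, a contradiction.

**Step 3: Comparison with BP and PC.** Some fitted dataset thus gives an $A$ with an eigenvalue of negative real part. By Lemma A.2(b), we can add finitely many fitted samples so that the ranges of the $V(d_i)$ span $\mathbb R^P$. If their weights are small enough, the instability persists.

On this dataset, the linearizations of BP and PC have $A=T\sum_it_iV(d_i)M_iV(d_i)^\top$, with $T$ and all $M_i$ positive definite. All eigenvalues of such a matrix are positive, so $\theta$ is exponentially stable for both. ∎
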